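\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Us}{U^{\star}}
\newcommand{\Ut}{\widetilde U}
\newcommand{\Ub}{\overline U}
\newcommand{\Uh}{\widehat U}
\newcommand{\Pp}{P_{\perp}}
\newcommand{\tn}[1]{{|\!|\!|}#1{|\!|\!|}}

\title{\textbf{Low Rank Plus Sparse Personalization:\\ A Short Analysis of AMHT-LRS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
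\maketitle

\begin{abstract}
In the low rank plus sparse model of personalization, the regression vectors of $t$ users lie in a common $r$-dimensional subspace of $\R^d$, up to a $k$-sparse correction per user. \citet{pal} showed that AMHT-LRS, an alternating minimization method with hard thresholding, recovers both components from a few Gaussian samples per user and generalizes to new users. Their proof is a long induction built around a row-wise analysis of a matrix power series. We give a short, self-contained proof for the same algorithm. It tracks one error level in one norm, replaces the series by a leave-one-coordinate-out identity, and needs no concentration inequality beyond Bernstein's. It also removes the factor $k$ from the total sample complexity. The original paper prints its theorem with two different row-sparsity conditions. We recover in full the version for which it gives a proof. We recover the other version too, except that when there is noise and incoherence times rank is much larger than $\sqrt d$, we need one additional local update per iteration.
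\end{abstract}

\section{Introduction}

A service with many users usually holds only a few labelled examples for each of them, so personal models must share most of their parameters. The \textsf{LRS} framework of \citet{pal} expresses this by writing the parameter vector of user $i$ as $\Us w_i^\star+b_i^\star$. The $d\times r$ matrix $\Us$ is common to everyone, while the short vector $w_i^\star$ and the sparse vector $b_i^\star$ belong to the user. Their algorithm AMHT-LRS updates the three kinds of parameters in turn. Their main theorem bounds its estimation error, and its risk on a new user, for linear models with Gaussian data.

The proof of that theorem is long: parameter recovery alone takes eight lemmas and six corollaries. Much of the work arises because thresholding needs entry-wise control of the low rank estimate, whereas least squares naturally gives Euclidean control. We show that entry-wise control follows from the Euclidean bound itself, applied to one coordinate of the residual. Informally, the result (Theorem~\ref{thm:main}) is as follows.

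\begin{thm*}[Informal]
Let the parameters be $\mu$-incoherent, and let every row and column of the sparse component have at most a small multiple of $1/(\mu r^2)$ as its fraction of nonzero entries. Suppose each user has $m=\widetilde\Omega(k+\mu r^2)$ noiseless samples and $mt=\widetilde\Omega(\mu^2r^2d)$. Then, from an incoherent start within a small constant distance of the true subspace, AMHT-LRS converges geometrically to the true parameters.
\end{thm*}

The original bound on $mt$ is of order $kdr^4$ when the other parameters are constant. Corollary~\ref{coro} deduces the original theorem, with its noise and generalization bounds, and Remark~\ref{rmk:scope} explains its two printed forms. The proofs are in Appendices~\ref{app:recovery}--\ref{app:useful} and use no lemma of \citet{pal}.

\subsection{Other Related Work}

\textbf{Comparison with \citet{pal}:}
Theirs is the only earlier proof that we know. We keep its inductive format and its thresholding argument (our Lemma~\ref{lem:b}). That argument, and the operator norm bound for matrices with sparse rows and columns, also appear in the robust PCA analysis of \citet{netrapalli}. Our analysis of the two least squares updates is different.

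\textbf{Comparison with low rank representation learning:}
Without the sparse component, \citet{thekumparampil} analyze alternating minimization, \citet{vaswani} gives a simple proof for a gradient variant, and \citet{ding} study a first-order method. These works bound Euclidean distances rather than individual rows. We follow \citet{vaswani} in comparing the estimated coefficients with those of the orthogonal projection onto the current subspace. \citet{babu} propose a different algorithm for column-wise measurements of a low rank plus sparse matrix.

\textbf{Origins of the techniques:}
Viewing an alternating least squares step as a perturbation of its population version goes back at least to \citet{jain}. Leaving out one predictor is classical in regression \citep{frisch,elkaroui}. Leave-one-out arguments were used for row-wise bounds in nonconvex estimation by \citet{ma}, and for sample-split alternating minimization by \citet{chandrasekher}. Inequality~\eqref{eq:tri} below is a simple case of Cholesky perturbation theory \citep{sun}.

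\section{Linear \textsf{LRS} with Gaussian Data}

\subsection{Problem Statement and Algorithm AMHT-LRS}

\textbf{Notations:}
$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\F$ the Frobenius norm, and $\|\cdot\|_{2,\infty}$ the largest Euclidean norm of a row. The map $\mathsf{HT}(c,\Delta)$ sets to zero the entries of $c$ of magnitude at most $\Delta$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The symbols $\widetilde O,\widetilde\Omega$ hide logarithms of the problem parameters.

Let $\Us\in\R^{d\times r}$ have orthonormal columns, and put $\Pp=I-\Us(\Us)^\T$. A \emph{batch} for task $i\in[t]$ consists of a matrix $X_i\in\R^{m\times d}$ of independent $\mathcal N(0,1)$ entries and the responses
\[
y_i=X_i(\Us w_i^\star+b_i^\star)+z_i,\qquad z_i\sim\mathcal N(0,\sigma^2I_m)\text{ independent of }X_i .
\]
All batches are independent. Given estimates $U,w_i,b_i$, one iteration of AMHT-LRS makes three updates.
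\begin{enumerate}
\item \textbf{Sparse update} (\textsc{OptimizeSparseVector}, with parameters $\alpha,\beta,\gamma,T$). For each $i$, put $v=Uw_i$ and repeat $T$ times:
\begin{gather*}
c\gets b_i-\tfrac1mX_i^\T\big(X_i(b_i+v)-y_i\big),\qquad
\Delta\gets\alpha+\tfrac18\big(\gamma+\beta/\sqrt k\big),\\
b_i\gets\mathsf{HT}(c,\Delta),\qquad \gamma\gets2\Delta .
\end{gather*}
\item \textbf{Coefficient update.} For each $i$, set $w_i\gets\arg\min_w\|X_i(Uw+b_i)-y_i\|^2$.
\item \textbf{Representation update.} Compute $\Uh=\arg\min_M\sum_i\|X_i(Mw_i+b_i)-y_i\|^2$ and its QR factorization $\Uh=U^+R$, where $R$ has positive diagonal. Set $U\gets U^+$.
\end{enumerate}
These are Algorithms 1 and 2 of \citet{pal} with their constant $c_1$ set to $1/8$. As in their analysis, every step uses a fresh batch, including each repetition inside update 1. The iterates after $\ell$ iterations are $U^{(\ell)},w_i^{(\ell)},b_i^{(\ell)}$. By the \emph{refitted variant} we mean the algorithm that repeats update 2 after update 3.

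\textbf{Technical Challenges:}
The central difficulty is to bound each row of $\Uh$, although the inverse of a random $dr\times dr$ matrix mixes all the rows. We first subtract the population least squares solution. The remaining residuals are orthogonal to the coefficients $w_i$, and this holds \emph{separately in every coordinate}. To bound row $j$, we split the response in two. The part produced by coordinate $j$ of the residuals is a smaller instance of the same problem, so the Frobenius bound suffices for it. The other part is independent of the $j$th covariate, so its effect is controlled by one Gaussian vector in $\R^r$. This is Lemma~\ref{lem:U}.

The second difficulty is bookkeeping. We use a single norm that combines Frobenius and row-wise errors, and we compare $U$ with the basis $\Ut$ of the true subspace that satisfies $U^\T\Ut=I$. The population error is then given by one identity, \eqref{eq:key}, in which the condition number plays no role.

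\subsection{Theoretical Guarantees and Analysis}

The two assumptions are those of \citet{pal}.

\begin{assumption}[A1]
The matrix $[b_1^\star\ \cdots\ b_t^\star]$ has at most $\zeta$ nonzero entries per row and at most $k$ per column, where $k\ge1$.
\end{assumption}

\begin{assumption}[A2]
Let $W^\star\in\R^{t\times r}$ have rows $w_i^\star$, and let $\lambda_1\ge\dots\ge\lambda_r>0$ be the eigenvalues of $\frac rt(W^\star)^\T W^\star$. Then $\|W^\star\|_{2,\infty}\le\omega:=\sqrt{\mu\lambda_r}$ and $\|\Us\|_{2,\infty}\le\sqrt{\mu r/d}$.
\end{assumption}

Necessarily $\mu\ge1$. Below, $\eta$ is a small constant and $\Lambda$ is a logarithmic factor. Define
\[
K=\min\Big\{k+\mu r,\ \frac{\eta^4d}{\mu r}\Big\},\qquad
\chi=\begin{cases}\sqrt{(k+\mu r)/K}&\text{for AMHT-LRS},\\ 1&\text{for the refitted variant},\end{cases}
\]
and
\[
\cE_0=\frac{\Lambda\sigma}{\eta^2}\Big(\mu r\sqrt{\frac d{mt}}+\chi\sqrt{\frac km}\Big).
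\]

\begin{thm}\label{thm:main}
There is an absolute constant $\eta_0>0$ such that the following holds for all $0<\eta\le\eta_0$ and $\Lambda\ge1$. Assume A1, A2 and
\begin{gather}
\max\Big\{\frac\zeta t,\frac kd\Big\}\le\frac{\eta^4}{\mu r^2},\label{eq:sparse}\\
m\ge\frac{\Lambda^2}{\eta^4}\Big(k+\mu r^2+\frac{\sigma^2r^3}{\lambda_r}\Big),\qquad
mt\ge\frac{\Lambda^2}{\eta^4}\,\mu^2r^2d,\label{eq:samples}\\
\|\Pp U^{(0)}\|_\F\le\eta,\qquad \|U^{(0)}\|_{2,\infty}\le\frac1{2\eta}\sqrt{\frac{\mu r}d},\label{eq:init}
\end{gather}
where $U^{(0)}$ has orthonormal columns. Let $L\ge0$ be any integer if $\cE_0\le\omega$, and let $L=0$ otherwise. Put $\cE=2^{-L}\omega+\cE_0$. With the thresholds and the initial $w_i,b_i$ of Appendix~\ref{app:recovery}, the output of either algorithm satisfies
\[
\|\Pp U^{(L)}\|_\F\lesssim\frac{\cE}{\sqrt{\mu\lambda_r}},\qquad
\|b_i^{(L)}-b_i^\star\|_\infty\lesssim\frac{\cE}{\sqrt k}\quad\text{for all }i\in[t].
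\]
For a new task with $\|w^\star\|\le\omega$ and $\|b^\star\|_0\le k$, running updates 1 and 2 with $U=U^{(L)}$ fixed (Appendix~\ref{app:gen}) gives $w,b$ whose population squared loss $\mathcal L$ satisfies
\[
\mathcal L(U^{(L)},w,b)-\mathcal L(\Us,w^\star,b^\star)\lesssim\cE^2+\frac{\Lambda^2\sigma^2r}m .
\]
These bounds hold together with probability at least $1-10Jtd^3e^{-\Lambda}$, where $J$ is the total number of steps.
\end{thm}

If $\sigma=0$, the estimation errors decay as $2^{-L}$. If $\sigma>0$, the choice $L=\max\{0,\lceil\log_2(\omega/\cE_0)\rceil\}$ gives $\cE\le2\cE_0$. One may take $T=1$ in every iteration, so $J$ and $\Lambda$ can be taken logarithmic. The batch size $m$ and the number of samples per task then differ only by a logarithmic factor.

\begin{coro}[Theorem 1 of \citealp{pal}]\label{coro}
Let $\kappa=\lambda_1/\lambda_r$ and $\sigma>0$. Assume A1 and A2, with $\|b_i^\star\|_0=k$ for all $i$ as in the original model. Suppose $\|\Pp U^{(0)}\|_\F=O(\kappa^{-1/2})$, $\|U^{(0)}\|_{2,\infty}=O(\sqrt{\mu r/d})$, and
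\[
m=\widetilde\Omega\Big(k+r^2\mu\kappa^2+\frac{\sigma^2r^3}{\lambda_r}\Big),\qquad
mt=\widetilde\Omega\Big(r^3d\mu\big(r\mu^4\lambda_r^2k+\mu\kappa^2+\sigma^2(1+\lambda_r^{-1})\big)\Big).
\]
Suppose also that one of the following holds:
\begin{enumerate}
\item[(i)] $\zeta=O(t/(r^2\mu^2\kappa^2))$, and the algorithm is AMHT-LRS;
\item[(ii)] $\zeta=O(t/(r^2\mu\sqrt\kappa))$, $\mu r=\widetilde O(\sqrt d)$, and the algorithm is AMHT-LRS;
\item[(iii)] $\zeta=O(t/(r^2\mu\sqrt\kappa))$, and the algorithm is the refitted variant.
\end{enumerate}
The constants in the bounds on $\zeta$ and $\|\Pp U^{(0)}\|_\F$ are understood to be sufficiently small. Put
\[
\mathsf S=\mu\sqrt{\frac{r^3d}{mt}}+\sqrt{\frac{r^3}{m\lambda_r}}+\sqrt{\frac km}.
\]
After $L=\widetilde O(1)$ iterations, with high probability,
\[
\|\Pp U^{(L)}\|_\F=\widetilde O\Big(\frac{\sigma\mathsf S}{\sqrt{\mu\lambda_r}}\Big),\qquad
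\max_i\|b_i^{(L)}-b_i^\star\|_\infty=\widetilde O\Big(\frac{\sigma\mathsf S}{\sqrt k}\Big),
\]
and the excess risk on a new task as in Theorem~\ref{thm:main} is $\widetilde O\big(\sigma^2(\mathsf S^2+(k+r)/m)\big)$.
\end{coro}

\begin{proof}
Counting nonzero entries gives $kt\le\zeta d$, so \eqref{eq:sparse} holds in every case. Conditions \eqref{eq:samples} and \eqref{eq:init} hold because $\kappa\ge1$. In case (i), $(k+\mu r)\mu r\le2k\mu^2r^2\le\eta^4d$, so $\chi=1$. In case (ii), $\chi\le1+\eta^{-2}\mu r/\sqrt d=\widetilde O(1)$. In case (iii), $\chi=1$ by definition. Hence $\cE_0=\widetilde O(\sigma\mathsf S)$.
\end{proof}

\begin{rmk}[The two printed statements]\label{rmk:scope}
Case (i) has the row sparsity under which \citet{pal} restate and prove their theorem in their Appendix D, so that theorem is recovered in full. Their Section 2.2 prints the weaker condition of cases (ii) and (iii). Under it, if $\sigma>0$ and $\mu r\gg\sqrt d$, our bound for the unmodified algorithm has an extra factor of order $\mu r/\sqrt d$ on the term $\sqrt{k/m}$. We do not prove the printed rate for the unmodified algorithm throughout that range. The hypotheses of their Appendix D exclude the range, since they force $k\mu^2r^2=O(d)$.
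\end{rmk}

\begin{rmk}[Conventions]
The bound $\|w^\star\|\le\omega$ for a new task is also assumed in their Appendix E. When $\cE_0>\omega$, the noise is so large that the initialization already meets the guarantee, which is why $L=0$. Their induction likewise assumes that the noise floor is small compared with $\omega$.
\end{rmk}

\section{Conclusion and Future Work}

Centering the representation update at its population value makes its row-wise analysis almost as short as its Euclidean analysis. The guarantee for AMHT-LRS then follows by halving a single error level, with no factor of $k$ in the condition on $mt$ and no explicit dependence on $\kappa$.

\textbf{Limitations:}
Like the original, the result is local, uses fresh Gaussian batches, and sets thresholds from the problem parameters. We leave open whether the factor $\chi$ is necessary for the unmodified algorithm. The separate privacy theorems of \citet{pal} are not treated here.

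\appendix

\section{Algorithm and Proof of Theorem~\ref{thm:main} (Parameter Recovery)}\label{app:recovery}

\textbf{Thresholds.}
As in the original algorithm, the thresholds decrease geometrically to a noise floor. Put
\[
\tau=\frac{\Lambda\sigma}{\eta^2}\Big(\mu r\sqrt{\frac d{mt}}+\chi\sqrt{\frac Km}\Big),\qquad
\epsilon_\ell=\max\{2^{-\ell}\omega,\tau\}.
\]
A sparse update \emph{at level $\epsilon$} uses $\alpha=\beta/\sqrt k=\epsilon/\sqrt K$. Iteration $\ell$ works at level $\epsilon_{\ell-1}$, with $\gamma=9\alpha$ and any $T\ge1$. Initially $w_i^{(0)}=0$. The vector $b_i^{(0)}$ is the result of a sparse update at level $\epsilon_0$, started from $v=b_i=0$ with $\gamma\ge\|b_i^\star\|_\infty$ and $T\ge\log_4(\gamma/\alpha)$.

\textbf{Conventions for the proof.}
Dividing the responses and thresholds by $\omega$ rescales $w_i,b_i,\sigma$ and leaves $U$ unchanged. So we assume $\omega=1$. Then $\lambda_r=1/\mu$, the vectors $\theta_i:=\Us w_i^\star$ have norm at most $1$, and
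\[
\sigma_{\min}(W^\star)=\psi:=\sqrt{t/(\mu r)}.
\]
Constants in $\lesssim$ do not depend on $\eta$, and $\eta_0$ is chosen last. Each use of Lemma~\ref{lem:bern} (with $u=\Lambda$) or Lemma~\ref{lem:gram} excludes an event of probability at most $2e^{-\Lambda}$, conditionally on earlier batches. Our statements hold outside these events, which are counted in Appendix~\ref{app:gen}.

Condition \eqref{eq:sparse} gives $kr\le\eta^4d/(\mu r)$. Hence
\[
\max\{k,r\}\le K\le d,\qquad \sqrt K\,\|\Us\|_{2,\infty}\le\eta^2 .
\]
For $\epsilon\ge\tau$ and $s=\epsilon+\sigma$, condition \eqref{eq:samples} and the definition of $\tau$ give
\begin{equation}\label{eq:small}
\Lambda s\Big(\mu r\sqrt{\frac d{mt}}+\sqrt{\frac Km}\Big)\le3\eta^2\epsilon .
\end{equation}
For a matrix or column vector $M$ with $d$ rows, define
\[
\tn M=\max\big\{\|M\|_\F,\ \sqrt K\,\|M\|_{2,\infty}\big\}.
\]
Then $\tn{MA}\le\tn M\,\|A\|$. If $V$ has orthonormal columns and $\sqrt K\|V\|_{2,\infty}\le1$, then $\tn{VA}=\|A\|_\F$. This applies to $V=\Us$, and so $\tn{\Pp M}\le2\tn M$.

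\textbf{Inductive Assumption $\cI(\epsilon)$.} For all $i\in[t]$,
\begin{align}
&\tn{\Pp U}\le\eta\min\{\epsilon,1\},\tag{I1}\label{I1}\\
&\tn{Uw_i-\theta_i}\le\epsilon,\tag{I2}\label{I2}\\
&\supp(b_i)\subseteq\supp(b_i^\star)\quad\text{and}\quad\|b_i-b_i^\star\|_\infty\le9\epsilon/\sqrt K.\tag{I3}\label{I3}
\end{align}
We write $e_i=b_i^\star-b_i$, and we drop the index $i$ when discussing one task.

\subsection{Base Case}

\begin{lemma}[Sparse update]\label{lem:b}
Let $\epsilon\ge\tau$, $\tn{v-\theta}\le\epsilon$, $\supp(b)\subseteq\supp(b^\star)$ and $\|e\|_\infty\le\gamma$. After $T$ repetitions at level $\epsilon$, the support inclusion still holds, and $\|e\|_\infty\le3\alpha+4^{-T}(\gamma-3\alpha)$.
\end{lemma}

\begin{proof}
Put $f=e+\theta-v$, so that $\|f\|\le\sqrt k\gamma+\epsilon$. One gradient step gives
\[
c-b^\star=(\theta-v)+\big[\tfrac1mX^\T(Xf+z)-f\big].
\]
Each entry of the bracket is a centered average of $m$ products of Gaussians. By Lemma~\ref{lem:bern}, \eqref{eq:samples} and \eqref{eq:small}, its magnitude is $\lesssim\Lambda(\|f\|+\sigma)/\sqrt m\lesssim\eta^2(\gamma+\alpha)$. Since $\|\theta-v\|_\infty\le\alpha$, we get $\|c-b^\star\|_\infty\le\alpha+(\gamma+\alpha)/8=\Delta$.

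Thresholding therefore removes every entry outside $\supp(b^\star)$. It moves each entry by at most $\Delta$, so the new error is at most $2\Delta=3\alpha+(\gamma-3\alpha)/4$. This is the new value of $\gamma$, and we iterate.
\end{proof}

The initialization satisfies $\cI(\epsilon_0)$. Indeed $\epsilon_0\ge1$, and \eqref{I1} follows from \eqref{eq:init} and
\[
\sqrt K\|\Pp U^{(0)}\|_{2,\infty}\le\sqrt K\big(\|U^{(0)}\|_{2,\infty}+\|\Us\|_{2,\infty}\big)\le\eta/2+\eta^2\le\eta .
\]
Condition \eqref{I2} holds because $\tn{\theta_i}\le1$, and Lemma~\ref{lem:b} gives \eqref{I3}.

\subsection{Inductive Step}

\begin{lemma}[Coefficient update]\label{lem:w}
Let $\epsilon\ge\tau$, and assume \eqref{I1} and \eqref{I3}. Put $s_0=\|\Pp U\|_\F+\|e\|+\sigma$, so that $s_0\lesssim\epsilon+\sigma$. Update 2 returns
\[
w=U^\T\theta+h,\qquad h=U^\T e+g,
\]
where, conditionally on $XU$, the vector $g$ is centered Gaussian with $\Ex\|g\|^2\le2rs_0^2/m$. Moreover,
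\[
\|g\|\lesssim\Lambda s_0\sqrt{r/m},\qquad \|h\|\lesssim\eta\epsilon,\qquad \tn{Uw-\theta}\le\epsilon/2 .
\]
\end{lemma}

\begin{proof}
Let $\theta^\perp=(I-UU^\T)\theta$. Then $\|\theta^\perp\|\le\|(I-UU^\T)\Us\|_\F=\|\Pp U\|_\F$, because both Frobenius norms have square $r-\|U^\T\Us\|_\F^2$.

Put $A=XU$. Lemma~\ref{lem:gram}, with $p=r$ and $q=1/m$, gives $A^\T A\succeq\frac m2I$. The normal equations give the stated form of $w$, with
\[
g=(A^\T A)^{-1}A^\T\big[X(I-UU^\T)(\theta+e)+z\big].
\]
The bracket is independent of $A$, and its entries are independent centered Gaussians of variance at most $s_0^2$. Together with Lemma~\ref{lem:bern}, this proves both claims about $g$. In particular $\|g\|\lesssim\eta^2\epsilon$, by \eqref{eq:small} and $r\le K$.

By \eqref{I1}, $\sqrt K\|U\|_{2,\infty}\le2\eta$. Hence $\|U^\T e\|\le k\|e\|_\infty\|U\|_{2,\infty}\lesssim\eta\epsilon$, which bounds $h$. Finally, the identity $\theta^\perp=\Us(\Us)^\T\theta^\perp-\Pp UU^\T\theta$ gives $\tn{\theta^\perp}\le2\eta\epsilon$. Thus $\tn{Uw-\theta}=\tn{Uh-\theta^\perp}\lesssim\eta\epsilon$, which is at most $\epsilon/2$ for small $\eta$.
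\end{proof}

The next lemma supplies the row-wise control.

\begin{lemma}[Least squares with orthogonal residuals]\label{lem:U}
Fix $W\in\R^{t\times r}$ with rows $w_i$, vectors $\rho_i\in\R^d$, and a number $s$, such that
\[
\|w_i\|\le2,\qquad \sigma_{\min}(W)\ge\psi/2,\qquad \sum_i\rho_iw_i^\T=0,\qquad \tn{\rho_i}+\sigma\le s .
\]
Then $\sum_i\|X_i(Nw_i-\rho_i)-z_i\|^2$ has a unique minimizer $N\in\R^{d\times r}$, and $\tn N\lesssim\Lambda s\mu r\sqrt{d/(mt)}$.
\end{lemma}

\begin{proof}
Index the $n=mt$ samples by $a$. Write $x_a,z_a$ for the covariate and noise of sample $a$, and $w_a,\rho_a$ for the vectors of its task. The response and the design operator of this regression are
\[
y_a=x_a^\T\rho_a+z_a,\qquad (\cX M)_a=x_a^\T Mw_a,\qquad \cX^*\xi=\sum_a\xi_ax_aw_a^\T .
\]

\emph{Frobenius norm.}
The vectorization of $x_aw_a^\T$ has covariance $w_aw_a^\T\otimes I\preceq4I$, and these covariances sum to $mW^\T W\otimes I\succeq\frac n{4\mu r}I$. Lemma~\ref{lem:gram} applies with $p=dr$ and $q=16\mu r/n$, by \eqref{eq:samples}. It gives
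\begin{equation}\label{eq:inv}
\|(\cX^*\cX)^{-1}\|\le8\mu r/n .
\end{equation}
Entry $(j,l)$ of $\cX^*y$ is $\sum_aw_{a,l}x_{a,j}y_a$, whose mean is $m\sum_iw_{i,l}\rho_{i,j}=0$. Each $y_a$ has variance at most $s^2$. By Lemma~\ref{lem:bern}, the entry has magnitude $\lesssim\Lambda s(\sum_aw_{a,l}^2)^{1/2}$. Summing squares,
\begin{equation}\label{eq:score}
\|\cX^*y\|_\F\lesssim\Lambda s\sqrt{dn}.
\end{equation}
Since $N=(\cX^*\cX)^{-1}\cX^*y$, the Frobenius bound follows.

\emph{Row $j$.}
Write $y=y'+y''$, where $y_a'=x_{a,j}\rho_{a,j}$. The vector $y'$ is the noiseless response obtained by zeroing all coordinates of the $\rho_i$ except the $j$th. These new residuals still satisfy the orthogonality condition, and their norms are at most $s/\sqrt K$. The proof of \eqref{eq:score} therefore gives
\[
\|\cX^*y'\|_\F\lesssim\Lambda s\sqrt{dn/K}.
\]
Let $N''$ minimize $\|y''-\cX M\|$ among matrices $M$ whose $j$th row is zero, and put $\xi=y''-\cX N''$. By the normal equations, all rows of $\cX^*\xi$ except the $j$th vanish. That row is $\sum_a\xi_ax_{a,j}w_a^\T$.

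The definition of $\xi$ does not involve the variables $(x_{a,j})_a$. Given all other variables, the row is thus centered Gaussian with second moment at most $4\|\xi\|^2\le4\|y''\|^2$. Two uses of Lemma~\ref{lem:bern} give
\[
\|\cX^*\xi\|_\F\lesssim\sqrt\Lambda\,\|y''\|\lesssim\Lambda s\sqrt n\le\Lambda s\sqrt{dn/K}.
\]
Finally,
\[
N-N''=(\cX^*\cX)^{-1}\cX^*(y'+\xi).
\]
The $j$th row of $N''$ is zero. So, by \eqref{eq:inv}, the $j$th row of $N$ has norm at most $\|N-N''\|_\F\lesssim\Lambda s\mu r\sqrt{d/(nK)}$.
\end{proof}

\begin{lemma}[One iteration]\label{lem:step}
Let $\tau\le\epsilon\le2$ and $s=\epsilon+\sigma$. An iteration at level $\epsilon$ turns $\cI(\epsilon)$ into $\cI(\epsilon/2)$. Moreover,
\begin{equation}\label{eq:fine}
\|\Pp U^+\|_\F\lesssim\epsilon\sqrt{k/K}+\Lambda s\mu r\sqrt{d/(mt)} .
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon'=\epsilon+\eta^{-2}\Lambda\sigma\sqrt{\mu r/m}$. By \eqref{eq:samples}, the added term is at most $\min\{1,\sigma\}$, so $\epsilon'\le\min\{3,s\}$. For the unmodified algorithm the added term is also at most $\tau$, so in that case $\epsilon'\le2\epsilon$.

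\emph{Step 1: the local updates.}
Lemma~\ref{lem:b} with $\gamma=9\alpha$ gives \eqref{I3} at level $\epsilon/2$. From now on $e_i$ is the new sparse error, and $w_i,h_i,g_i$ are as in Lemma~\ref{lem:w}. In particular $\|w_i\|\le2$. Let $E$ and $\Phi$ have columns $e_i$ and $\theta_i+e_i$, and let $W$ and $G$ have rows $w_i$ and $g_i$. With $Q=(\Us)^\T U$,
\[
W=\Phi^\T U+G=W^\star Q+E^\T U+G .
\]
We bound the three terms. First,
\begin{equation}\label{eq:Q}
\|I-Q^\T Q\|_\F\le\|\Pp U\|_\F^2\le\eta^2\min\{\epsilon,1\}.
\end{equation}
Second, $E$ has at most $\zeta$ nonzero entries per row and $k$ per column, each of magnitude at most $9\epsilon/\sqrt K$. The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Since $\sqrt{\zeta r}\le\eta^2\psi$ by \eqref{eq:sparse},
\begin{equation}\label{eq:E}
\sqrt r\,\|E\|\lesssim\eta^2\psi\epsilon\sqrt{k/K},\qquad \sqrt K\,\|E\|_{2,\infty}\lesssim\eta^2\psi\epsilon .
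\end{equation}
Third, Lemma~\ref{lem:w} and \eqref{eq:samples} give
\begin{equation}\label{eq:G}
\frac{\|G\|_\F^2}{\psi^2}\lesssim\frac{\Lambda^2\mu r^2}m\,\epsilon^2+\Lambda\sigma\sqrt{\frac{\mu r^3}m}\cdot\Lambda\sigma\sqrt{\frac{\mu r}m}\lesssim\eta^4\epsilon' .
\end{equation}
Together these show that $\sigma_{\min}(W)\ge\psi/2$.

\emph{Step 2: the population update.}
Define
\[
Z=W(W^\T W)^{-1},\qquad \Ub=\Phi Z,\qquad \Ut=\Us(Q^\T)^{-1}.
\]
Then $\|Z\|\le2/\psi$ and $\|\Ut\|\le2$. Also $\tn{\Ut A}\le2\|A\|_\F$ for every $A$. Since $\theta_i=\Ut U^\T\theta_i=\Ut(w_i-h_i)$ and $W^\T Z=I$,
\begin{equation}\label{eq:key}
\Ub-\Ut=EZ-\Ut\,(U^\T EZ+G^\T Z).
\end{equation}
By \eqref{eq:E},
\begin{equation}\label{eq:EZ}
\|EZ\|_\F\lesssim\eta^2\epsilon\sqrt{k/K},\qquad \tn{EZ}\lesssim\eta^2\epsilon .
\end{equation}
To bound $G^\T Z$, let $\Pi$ be the orthogonal projector onto the column space of $\Phi^\T U$. It has rank at most $r$ and is determined before update 2. Conditionally on all $X_iU$, the rows of $G$ are independent centered Gaussians, so $\Ex\|\Pi G\|_\F^2=\sum_i\Pi_{ii}\Ex\|g_i\|^2\lesssim r^2s^2/m$. Also $(I-\Pi)Z=(I-\Pi)G(W^\T W)^{-1}$. By Lemma~\ref{lem:bern}, \eqref{eq:G} and \eqref{eq:small},
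\[
\|G^\T Z\|_\F\le\frac{2\|\Pi G\|_\F}\psi+\frac{4\|G\|_\F^2}{\psi^2}
\lesssim\Lambda s\sqrt{\frac{\mu r^3}{mt}}+\eta^4\epsilon'\lesssim\eta^2\epsilon' .
\]
Hence $\tn{\Ub-\Ut}\lesssim\eta^2\epsilon'$.

\emph{Step 3: the sample update.}
The residuals
\[
\rho_i=\theta_i+e_i-\Ub w_i=e_i-\Ut h_i-(\Ub-\Ut)w_i
\]
satisfy $\tn{\rho_i}\lesssim s$ and $\sum_i\rho_iw_i^\T=\Phi W-\Ub W^\T W=0$. Lemma~\ref{lem:U} applies to $N=\Uh-\Ub$ and gives
\begin{equation}\label{eq:N}
\tn N\lesssim\Lambda s\mu r\sqrt{d/(mt)}\lesssim\eta^2\epsilon .
\end{equation}
Thus $\tn{\Uh-\Ut}\lesssim\eta^2\epsilon'$. Now $R^\T R=\Uh^\T\Uh$ and $\Ut^\T\Ut=(Q^\T Q)^{-1}$, so \eqref{eq:Q} yields
\[
\|R^\T R-I\|_\F\lesssim\eta^2\epsilon',\qquad \|R^{-1}\|\le2 .
\]
Since $\Pp\Ut=0$, identity \eqref{eq:key} gives $\Pp U^+=\Pp(EZ+N)R^{-1}$. With \eqref{eq:EZ} and \eqref{eq:N}, this proves \eqref{eq:fine}. It also proves $\tn{\Pp U^+}\lesssim\eta^2\epsilon$, and hence \eqref{I1} at level $\epsilon/2$.

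\emph{Step 4: the new low rank estimates.}
It remains to prove \eqref{I2} at level $\epsilon/2$. For the refitted variant, this is Lemma~\ref{lem:w} applied to $U^+$ at level $\epsilon$.

The unmodified algorithm pairs $U^+$ with the existing $w_i$, so we need $R$ to be close to $I$. The upper triangular matrix $R^{-1}-I$ agrees with $R^{-1}-R^\T$ above the diagonal. On the diagonal, use $|x-1|\le|x-1/x|$ for $x>0$. Since $\epsilon'\le2\epsilon$ here,
\begin{equation}\label{eq:tri}
\|R^{-1}-I\|_\F\le\|R^{-1}-R^\T\|_\F=\|(I-R^\T R)R^{-1}\|_\F\lesssim\eta^2\epsilon .
\end{equation}
Each of the three terms in
\[
U^+w_i-\theta_i=(\Uh-\Ut)R^{-1}w_i+\Ut(R^{-1}-I)w_i+\Ut h_i
\]
now has $\tn{\cdot}$-norm $\lesssim\eta\epsilon$. So $\tn{U^+w_i-\theta_i}\le\epsilon/2$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (parameter recovery)]
From $\chi\ge1$, $\chi\sqrt K\le\sqrt{k+\mu r}$ and \eqref{eq:samples},
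\[
\tau\sqrt{k/K}\le\cE_0,\qquad \tau\le2\sigma,\qquad \tau\le\cE_0+1 .
\]
If $L\ge1$, then $\cE_0\le1$, so every $\epsilon_\ell$ lies in $[\tau,2]$. Since $\epsilon_\ell\ge\epsilon_{\ell-1}/2$, the base case and Lemma~\ref{lem:step} give $\cI(\epsilon_L)$ after $L$ iterations. For $L=0$ this is the base case itself.

We have $\epsilon_L\sqrt{k/K}\le\cE$, so \eqref{I3} gives $\|b_i^{(L)}-b_i^\star\|_\infty\le9\cE/\sqrt k$. If $L=0$, then $\|\Pp U^{(0)}\|_\F\le1\le\cE$. If $L\ge1$, apply \eqref{eq:fine} with $\epsilon=\epsilon_{L-1}\le2^{1-L}+\tau$ and $s\le2^{1-L}+3\sigma$. Both of its terms are $\lesssim\cE$.
\end{proof}

\section{Algorithm and Proof of Theorem~\ref{thm:main} (Generalization Guarantees)}\label{app:gen}

Fix $U=U^{(L)}$ and initialize the new task as in Appendix~\ref{app:recovery}. For $\ell=0,\dots,L$, perform update 1 at level $\epsilon_\ell$ with $\gamma=9\alpha$, followed by update 2.

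\begin{proof}[Proof of Theorem~\ref{thm:main} (generalization and probability)]
Let $\theta=\Us w^\star$. The matrix $U$ satisfies \eqref{I1} at every level $\epsilon_\ell$ with $\ell\le L$. Conditions \eqref{I2} and \eqref{I3} hold at level $\epsilon_0$ as in the base case, and Lemmas~\ref{lem:b} and~\ref{lem:w} carry them from each level to the next. So in the last round $\|e\|\le9\epsilon_L\sqrt{k/K}\le9\cE$. By Lemma~\ref{lem:w},
\[
Uw+b-\theta-b^\star=Ug-(I-UU^\T)(\theta+e).
\]
The norm of this vector is at most
\[
\|g\|+\|\Pp U\|_\F+\|e\|\lesssim\Lambda(\cE+\sigma)\sqrt{r/m}+\cE\lesssim\cE+\Lambda\sigma\sqrt{r/m}.
\]
The covariates are isotropic, so the excess risk is the square of that norm.

Finally, we count the excluded events. A thresholding step uses at most $td$ of them. A coefficient update uses at most $2t+1$, including the one for $\Pi G$. A representation update uses $1+dr+d(dr+2)$. Each count is at most $5td^3$, so the total failure probability is at most $10Jtd^3e^{-\Lambda}$.
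\end{proof}

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}[Bernstein's inequality for Gaussian products]\label{lem:bern}
Let $(\xi_a,\xi_a')$, $a\in[n]$, be independent pairs of centered Gaussian variables with $\Ex\xi_a^2\le1$ and $\Ex(\xi_a')^2\le s^2$. The two variables in a pair may be dependent. For $c\in\R^n$ and $u\ge1$, with probability at least $1-2e^{-u}$,
\[
\Big|\sum_ac_a(\xi_a\xi_a'-\Ex\xi_a\xi_a')\Big|\lesssim s\big(\sqrt u\,\|c\|+u\|c\|_\infty\big)\lesssim su\|c\| .
\]
In particular, a centered Gaussian vector $g$ satisfies $\|g\|^2\lesssim u\,\Ex\|g\|^2$ with the same probability.
\end{lemma}

The first statement is Theorem 2.8.2 of \citet{vershynin}, since the centered products have sub-exponential norm $\lesssim s$ (Lemma 2.7.7 and Exercise 2.7.10 there). For the second, diagonalize the covariance of $g$ and let $c$ be its vector of eigenvalues.

\begin{lemma}\label{lem:gram}
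Let $v_1,\dots,v_n\in\R^p$ be independent centered Gaussian vectors. Suppose $\Sigma=\sum_a\Ex v_av_a^\T\succ0$ and $\Ex v_av_a^\T\preceq q\Sigma$ for all $a$. If $qp\Lambda$ is below a suitable absolute constant, then $\sum_av_av_a^\T\succeq\Sigma/2$ with probability at least $1-2e^{-\Lambda}$.
\end{lemma}

\begin{proof}
After a linear change of variables, $\Sigma=I$. For a unit vector $x$, the variances $c_a=\Ex\langle v_a,x\rangle^2$ are at most $q$ and sum to $1$, so $\|c\|\le\sqrt q$. Lemma~\ref{lem:bern} with $u=\Lambda+p\log9\le4p\Lambda$ gives $|\sum_a\langle v_a,x\rangle^2-1|\le1/4$. Take a union bound over a $1/4$-net of the unit sphere with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest magnitude of its quadratic form on such a net \citep[Sections 4.2 and 4.4]{vershynin}. Hence $\|\sum_av_av_a^\T-I\|\le1/2$.
\end{proof}

\end{document}
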